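# Preference-Based Approval Voting with Midpoint Rewriting and a Runoff Resists All 22 Types of Control Even in Single-Peaked Electorates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erdélyi, Nowak, and Rothe proved that sincere-strategy preference-based approval voting (SP-AV) resists 19 of the 22 standard types of electoral control. When a ballot approves of everybody or of nobody, SP-AV moves its approval line by one position. They also mention, and reject, the alternative of moving the line to the middle.

We show that this alternative, followed by one runoff among the majority-approved candidates, resists all 22 types of control, and that it does so even in single-peaked electorates. To our knowledge, the best published count for a natural system with a polynomial-time winner problem is 20, for unrestricted electorates.

Unless P = NP, neither modification suffices alone. In single-peaked electorates, every rule that repositions inadmissible approval lines according to the number of candidates leaves at least 11 control problems in P if there is no runoff. The original rule leaves at least 14 in P even with the runoff. For SP-AV itself, 21 of the single-peaked problems are in P and the remaining one is NP-complete.

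## 1 Introduction

The outcome of an election, whether among people or among software agents, depends on who runs, who votes, and how the contest is divided into stages. Bartholdi, Tovey, and Trick [BTT92] asked how hard it is for a chair who makes these decisions to get a favorite candidate elected (*constructive control*). Hemaspaandra, Hemaspaandra, and Rothe [HHR07] added the goal of defeating a given candidate (*destructive control*). With two further types from [FHHR09], this gives 22 standard control problems.

A long-standing aim is to find a natural voting system for which winners are easy to compute and all of these problems are hard. Artificial systems with such resistance can be built by hybridization [HHR09]. Erdélyi, Nowak, and Rothe [ENR09] obtained 19 resistances for SP-AV, their adaptation of a system of Brams and Sanver [BS06]. Fallback voting [EFRS15] and normalized range voting [Men13] later reached 20.

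These counts concern unrestricted electorates. Faliszewski et al. [FHHR11] showed that resistance can disappear when preferences are *single-peaked*, as they are in the standard model of a society divided over one issue. Approval voting then becomes easy to control by adding or deleting voters, and plurality by adding or deleting candidates. Brandt et al. [BBHH15] give further results of this kind, while Yang [Yan17] shows that some control problems for Borda stay hard. Since SP-AV owes its resistances to approval and plurality, one may ask how many of them survive, and whether a variant of SP-AV can do better.

Our answer starts from a design decision in [ENR09, Section 2.3]. SP-AV rewrites the inadmissible ballot "$\mid a\ b\ c\ d$" as "$a \mid b\ c\ d$". The authors consider "$a\ b \mid c\ d$" instead, and reject it because it changes the ballot more than necessary. We adopt this *midpoint rule* and add a runoff among the majority-approved candidates. The resulting system, MR-AV, resists all 22 types of control in single-peaked electorates, and hence also in unrestricted ones. Table 1 shows that both changes are needed unless P = NP.

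| Rewrite rule | Runoff | Control problems in single-peaked electorates |
|---|---|---|
| Original (SP-AV) | no | 1 NP-complete, 21 in P |
| Original | yes | at least 14 in P |
| Any (Definition 2.1) | no | at least 11 in P |
| Midpoint (MR-AV) | yes | **all 22 NP-complete** |

*Table 1: Overview of results.*

Section 2 defines the systems and the control problems. Section 3 treats MR-AV, and Section 4 treats the other three rows of Table 1. Section 5 lists open questions.

## 2 Preliminaries

### 2.1 Preference-Based Approval Voting and Its Variants

An election $(C,V)$ consists of a candidate set $C$ and a list $V$ of voters. Voter $v$ casts a strict ranking of $C$ and an approval set $A_v$ that is an initial segment of this ranking. Let $C'\subseteq C$ with $|C'|\ge2$. The ballot of $v$ is *empty* on $C'$ if $A_v\cap C'=\emptyset$, *full* on $C'$ if $C'\subseteq A_v$, and *admissible* on $C'$ otherwise.

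**Definition 2.1.** A *rewrite rule* is a pair of integer functions $r_0,r_1$ with $1\le r_i(\mu)\le \mu-1$ for $\mu\ge2$, computable in time polynomial in $\mu$. In a *round* on $C'$, a voter approves of

- $A_v\cap C'$ if her ballot is admissible on $C'$,
- her top $r_0(|C'|)$ members of $C'$ if it is empty on $C'$, and
- her top $r_1(|C'|)$ members of $C'$ if it is full on $C'$.

A candidate's *score* is its number of approvals in the round. The *minimal rule* is $r_0(\mu)=1$, $r_1(\mu)=\mu-1$. The *midpoint rule* is $r_0(\mu)=r_1(\mu)=\lfloor \mu/2\rfloor$.

Every round starts from the ballots as cast, and a candidate who runs alone wins. Without a runoff, the winners are the candidates with the highest score. With the minimal rule (Rule 1 of [ENR09]), this is SP-AV.

**Definition 2.2.** In an election *with a runoff*, a candidate *qualifies* if its score in the first round exceeds $|V|/2$. Let $Q$ be the set of qualifiers. If $Q=\emptyset$, the highest scorers of the first round win. Otherwise a second round is held on $Q$, and its highest scorers win. *MR-AV* is the system with the midpoint rule and a runoff.

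We use two facts without further mention. In every round, a voter approves of a nonempty initial segment of her restricted ranking. If her ballot is not empty in that round, she approves of nobody outside $A_v$.

An *axis* is a left-to-right order of $C$. An electorate is *single-peaked* on it if every initial segment of every ranking is an interval of the axis. In particular, approval sets are intervals.

We write ballots in order of decreasing preference, with a bar after the approved candidates. A set at the start of a ballot is ranked from left to right, or from right to left if it is written $\overleftarrow{Z}$. Later sets are ordered so as to keep the ranking single-peaked, and $*$ denotes a single-peaked completion. Voters described by the same expression cast identical ballots. We write $[\varphi]$ for 1 if $\varphi$ holds and 0 otherwise.

### 2.2 Control Problems

An instance specifies an election and a designated candidate. The constructive goal is to make this candidate the unique winner, and the destructive goal is to prevent that. Each goal is combined with eleven actions, as in [ENR09]:

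- *Adding candidates* from a given spoiler set, with or without a given limit on their number.
- *Deleting candidates*, up to a given limit. The designated candidate may not be deleted.
- *Partition of candidates* into $C_1,C_2$. The survivors of $(C_1,V)$ meet all of $C_2$ in a final election.
- *Run-off partition of candidates*. The survivors of $(C_1,V)$ meet those of $(C_2,V)$.
- *Adding voters* from a given list, up to a given limit.
- *Deleting voters*, up to a given limit.
- *Partition of voters* into $V_1,V_2$. The survivors of $(C,V_1)$ meet those of $(C,V_2)$.

Each partition action has two versions. In model TP all winners of a subelection survive, and in model TE only a unique winner does. All of $V$ votes in the final election. Every subelection and every final election uses the entire voting system, including its runoff if it has one.

In the single-peaked problems, we follow [FHHR11]: the input includes an axis on which all ballots are single-peaked, including any additional voters and candidates.

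### 2.3 A Brief Discussion of MR-AV

MR-AV uses the same ballots as SP-AV. It is anonymous and neutral, always has a winner, is computable in polynomial time, and is majority rule for two candidates. It agrees with SP-AV whenever all ballots are admissible and at most one candidate is approved by a majority.

The idea of letting rankings decide among the majority-approved candidates is due to Brams and Sanver [BS09]. In MR-AV the rankings enter through the rewrite rule, which consults them for the voters who approve of all qualifiers or of none. Naturalness is an informal notion, and we do not claim that MR-AV is in practical use.

### 2.4 Susceptibility and Resistance

A system is *susceptible* to a control type if, in some instance, the chair can reach a goal that did not already hold. It is *resistant* if in addition the control problem is NP-hard. All control problems in this paper are clearly in NP.

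## 3 Results for MR-AV

**Theorem 3.1.** *MR-AV is resistant to all 22 types of control, even in single-peaked electorates whose ballots are all admissible on the entire candidate set.*

This follows from Theorems 3.4, 3.7, and 3.8. Susceptibility is checked within each proof. All three use the following NP-complete problem [GJ79].

**Name:** Hitting Set.

**Instance:** A set $B=\{b_1,\dots,b_m\}$, nonempty subsets $S_1,\dots,S_n$ of $B$, and a positive integer $k$.

**Question:** Does some set of at most $k$ elements meet every $S_i$?

We call such a set a *solution*. We may assume $k<m$ and, by repeating sets, $m\le n$. Any solution can be enlarged to have exactly $k$ elements.

### 3.1 Candidate Control

As in [HHR07, ENR09], we use one election for many control types. In ours, $w$ can beat its rival in the runoff only if candidates $s_1,\dots,s_n$ all qualify, and they all qualify only if the missing elements of $B$ form a solution.

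**Construction 3.2.** Let $t\ge1$ be a parameter and let $H=n+t$. The axis is
$$B^0\quad b_1\cdots b_m\quad s_1\cdots s_n\quad \Gamma\quad w\quad Z\quad d,$$
where $|\Gamma|=t$, $|Z|=H-1$, and $B^+=B^0\cup B$ has $2H+k$ members. The *core* $K=\{s_1,\dots,s_n\}\cup\Gamma\cup\{w\}\cup Z$ has $2H$ members.

Put $a_{ij}=n-i+[b_j\in S_i]$ for $1\le i\le n$, and $a_{n+1,j}=0$. These numbers are nonincreasing in $i$. There are seven groups of voters. Below, $P$ is one more than the size of group 1, $\lambda$ is the total size of groups 1–5, and $N=2\lambda+kn+2$.

1. For all $i\le n$ and $j\le m$, there are $a_{ij}-a_{i+1,j}$ voters $\;b_j\mid b_{j+1}\cdots b_m\ s_1\cdots s_i\ b_{j-1}\cdots b_1\ B^0\ *$.
2. For each $i\le n$, there are $2P$ voters $\;s_i\mid s_{i+1}\cdots s_n\ \Gamma\ s_{i-1}\cdots s_1\ B^+\ w\ Z\ d$.
3. There are $2P$ voters $\;\overleftarrow{\Gamma}\ s_n\cdots s_2\ w\ s_1\ Z\mid *$.
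4. There are $3P$ voters $\;d\mid *$. They necessarily rank the axis from right to left.
5. There are $2P$ voters $\;\overleftarrow{\Gamma}\mid *$.
6. There are $N+1$ voters with ranking $\;\overleftarrow{\Gamma}\ w\ Z\ s_n\cdots s_1\ *$. All approve of $\Gamma\cup\{w\}\cup Z$, none approves of anyone outside $K$, and exactly $N-7P-k(n-i)$ approve of $s_i$.
7. There are $N-1-\lambda$ voters $\;\overleftarrow{\Gamma}\ w\mid *$.

Group 6 is well defined because the prescribed numbers lie between $0$ and $N$ and increase with $i$. There are $2N$ voters in all, and group 7 has more than $\lambda$ members.

**Lemma 3.3.**

1. *If $B'$ is a solution of size $k$, then $w$ is the unique winner of $(C-(B'\cup\{d\}),V)$.*
2. *Let $C'\subseteq C$ meet $\Gamma$, and let $c$ be the rightmost member of $C'\cap\Gamma$. Suppose that $w$ is a winner of $(C',V)$, or that $t=1$ and $c$ is not its unique winner. Then $d\notin C'$, and $B'=B-C'$ satisfies*
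$$\sum_{b_j\in B'}a_{ij}\ \ge\ k(n-i)+1\qquad(1\le i\le n).\tag{1}$$
*If $t=1$, then also $|B'|\le k$.*

By the definition of $a_{ij}$, any set $B'$ of at most $k$ elements that satisfies (1) is a solution.

**Proof.** Consider any $C'$ that meets $\Gamma$ and has at least two members, and define $c$ as in part 2. Groups 3, 5, 6, and 7 rank $c$ first in $C'$. They therefore approve of $c$ and of nobody outside $K$, so $c\in Q\subseteq K$. In the runoff, groups 6 and 7 approve of $c$, and group 7 approves of nobody outside $\Gamma\cup\{w\}$. As group 7 outnumbers groups 1–5,
$$c\text{ outscores every member of }Q-(\Gamma\cup\{w\})\text{ in the runoff.}\tag{2}$$

*Part 1.* There are $4H$ candidates, so rewritten ballots approve of $2H$ of them. Thus group 4 approves of exactly $K$. A voter of group 1 with parameters $i,j$ and $b_j\in B'$ approves of $s_1,\dots,s_i$, since $m+n\le2H$. All other ballots are admissible. The score of $s_i$ is therefore at least
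$$2P+2P+3P+\bigl(N-7P-k(n-i)\bigr)+\sum_{b_j\in B'}a_{ij}\ \ge\ N+1.$$
Group 6 makes the rest of the core qualify, so $Q=K$.

In the runoff, rewritten ballots approve of $H$ candidates. Groups 3, 6, and 7 approve of all of $\Gamma\cup\{w\}$, and group 2 approves of none of it. Group 4 approves of exactly $\{w\}\cup Z$. Allowing for groups 5 and 1, we see that $w$ leads each member of $\Gamma$ by at least $3P-2P-(P-1)=1$. By (2), $w$ is the unique winner.

*Part 2.* By (2), either hypothesis implies that $w\in Q$ and that $w$ scores at least as much as $c$ in the runoff. Only group 4 prefers $w$ to $c$, and group 5 gives $c$ a lead of $2P$. Hence, in the runoff, group 4 approves of $w$ but not of $c$, and no batch of $2P$ identical voters from group 2 or 3 approves of $c$ without $w$.

Let $h=\lfloor|Q|/2\rfloor$, and let $L$ be the number of qualifiers to the left of $w$. We draw three conclusions in turn.

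- Group 4 approves of the $h$ rightmost qualifiers, and $c$ immediately precedes $w$ in $Q$. So $|Q|-L=h$, which gives $L\ge h$.
- Group 3 is full on $Q$, ranks $c$ first, and ranks $w$ in position $L+1-[s_1\in Q]$. This position must be at most $h$, so $L=h$.
- If some $s_i$ did not qualify, its batch in group 2 would be rewritten to approve of exactly the $h$ qualifiers to the left of $w$. So every $s_i$ qualifies, and $|Q|=2L\ge2(n+1)$.

We now examine the first round. Group 2 is admissible there, so groups 2, 3, 5, 6, and 7 give $s_i$ at most $N-3P-k(n-i)$ approvals. Group 1 has fewer than $P$ members. Since $s_1$ qualifies, group 4 must approve of it. Thus $d\notin C'$, and $s_1$ is among the $\lfloor|C'|/2\rfloor$ rightmost members of $C'$. It follows that
$$|C'\cap K|\ \le\ |C'|/2\ \le\ |C'\cap B^+|.\tag{3}$$

A voter of group 1 with parameters $i',j$ ranks each $s_i$ with $i>i'$ below all of $B^+$. By (3), she can approve of $s_i$ only if $i\le i'$ and $b_j\in B'$. Therefore
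$$N+1\ \le\ N-k(n-i)+\sum_{b_j\in B'}a_{ij},$$
which is (1). Finally, if $t=1$, then (3) gives $|C'\cap B^+|\ge|Q|\ge2H$, so $|B'|\le k$. ∎

**Theorem 3.4.** *In single-peaked electorates, MR-AV is resistant to all 14 types of candidate control.*

**Proof.** We designate $w$ in the constructive cases and $c$ in the destructive cases. Except for constructive control by deleting candidates, let $t=1$ and $\Gamma=\{c\}$.

If there is no solution, Lemma 3.3 shows that $c$ uniquely wins every election $(C',V)$ with $c\in C'$. The chair then fails in each of these 13 cases. If $B'$ is a solution of size $k$, let $C^*=C-(B'\cup\{d\})$. The chair makes $w$ the unique winner as follows.

- For adding candidates, the spoiler set is $B\cup\{d\}$ and the limit, if any, is $m+1$. The chair adds $B-B'$.
- For destructive control by deleting candidates, the limit is $k+1$. The chair deletes $B'\cup\{d\}$.
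- For the eight partition types, the chair takes $C_1=C^*$. The final election consists of $w$ and some members of $B'\cup\{d\}$. If $w$ has any opponents there, groups 6 and 7 approve of $w$ alone, so $w$ is the only qualifier.

For constructive control by deleting candidates, let $t=k+2$ and let the limit be $k+1$. Given a solution, the chair again produces $C^*$. Conversely, every permitted deletion leaves a member of $\Gamma$. If $w$ wins, then $d$ was deleted by Lemma 3.3. So at most $k$ members of $B$ were deleted, and by (1) they form a solution.

Each initial election either contains $d$, or has $t=1$ and lacks all $m>k$ members of $B$. By Lemma 3.3 the chair's goal does not hold initially, so yes-instances witness susceptibility. ∎

### 3.2 Voter Control

Meeting prescribed score bounds by choosing intervals is easy (Lemma 4.3 below). We show that it is hard to lift a prescribed *number* of candidates above a threshold. The midpoint rule then detects this number in the runoff.

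**Construction 3.5.** Given a Hitting Set instance, let $\kappa=n+m-k$. Let $X$ consist of the consecutive blocks
$$Y_1\ X_1\ Y_2\ X_2\ \cdots\ Y_{n+m}\ X_{n+m},\qquad |X_i|=20,\quad |Y_i|=20(\kappa+1).$$
The *pool* contains the following voters.

1. Whenever $b_j\in S_i$, one voter approves of the blocks from $X_i$ through $Y_{n+j}$. We call her the *link* $(i,j)$.
2. For each $j\le m$, one voter approves of $X_{n+j}$.
3. For each $i\le n+m$, there are $n$ voters who approve of $Y_i\cup X_i$.

Let $\pi\ge n$ be the size of the pool. The set $X$ will always form the left end of the axis, and pool voters rank all of $X$ above the remaining candidates. For a sublist $U$ of the pool, let $f_U(x)$ count the members of $U$ whose cast ballots approve of $x$. Define
$$q(U,\theta)=|\{x\in X: f_U(x)>\theta\}|.$$

**Lemma 3.6.** *Each $q(U,\theta)$ is a multiple of $20$. If $q(U,\theta)=20\kappa$ for some $U$ and some real $\theta$, then there is a solution. If there is a solution, then $q(U,n)=20\kappa$ for some $U$.*

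**Proof.** The function $f_U$ is constant on blocks, which gives the first claim.

Suppose $q(U,\theta)=20\kappa$. Each $Y_i$ is too large to lie above the threshold. So exactly $\kappa$ blocks $X_i$ lie above it, and we call these *selected*. A selected block satisfies $f_U(X_i)>f_U(Y_i)$. If $X_i$ is selected and $i\le n$, then $U$ contains a link $(i,j)$, as no other voter approves of $X_i$ without $Y_i$. If $X_{n+j}$ is selected, then $U$ contains no link $(i,j)$, as only one voter approves of $X_{n+j}$ without $Y_{n+j}$.

Exactly $k$ of the blocks $X_i$ are not selected. Take $b_j$ for each unselected $X_{n+j}$, and any element of $S_i$ for each unselected $X_i$ with $i\le n$. These elements form a solution.

Conversely, let $B'$ be a solution of size $k$. For each $i$, put into $U$ one link $(i,j)$ with $b_j\in B'$. For each $b_j\notin B'$, put in the voter who approves of just $X_{n+j}$. Now $f_U(Y_i)\le n$ for all $i$, and $f_U(X_{n+j})\le n$ for $b_j\in B'$. Each of the other $\kappa$ indices $i$ satisfies $f_U(X_i)=f_U(Y_i)+1$. For each of these, add voters approving of $Y_i\cup X_i$ until $f_U(Y_i)=n$. Then $q(U,n)=20\kappa$. ∎

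**Theorem 3.7.** *In single-peaked electorates, MR-AV is resistant to constructive and destructive control by adding voters and by deleting voters.*

**Proof.** The axis is $X\ c\ w\ Z\ d$, with $|Z|=20\kappa$. Let $P=\pi+1$ and $N=8P$. The *optional* voters are the pool and $\pi$ voters $c\ w\mid *$. The $2N-\pi$ *regular* voters are:

1. $2P$ voters $\;d\mid Z\ w\ c\ X$;
2. $P$ voters $\;c\mid *$;
3. $N-n$ voters $\;c\ w\ Z\ X\mid d\;$ and $n+1$ voters $\;c\ w\ Z\mid *$;
4. $4P$ voters $\;c\ w\mid *$.

For adding voters, the regular voters are registered and the optional ones may be added. For deleting voters, all are registered. The limit is $\pi$ in both cases. We designate $w$ for constructive and $c$ for destructive control.

In any electorate the chair can produce, more than $3P$ voters of group 4 remain, and fewer than $3P$ voters do not rank $c$ first. Hence $c\in Q$ and $d\notin Q$, and $c$ outscores every qualifier from $X\cup Z$ in the runoff. Moreover, $c$ is the unique winner if $Q\subseteq\{c,w\}$.

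Suppose there is a solution, and take $U$ with $q(U,n)=20\kappa$. The chair arranges that the regular voters, the voters in $U$, and $\pi-|U|$ of the optional voters $c\ w\mid *$ take part. These are $2N$ voters. The qualifiers are $c$, $w$, all of $Z$, and the $20\kappa$ members of $X$ with $f_U>n$. In the runoff, group 1 approves of exactly $\{w\}\cup Z$. Only group 2 and the pool can approve of $c$ without $w$, and they have fewer than $2P$ members together. So $w$ is the unique winner.

Conversely, suppose that $c$ is not the unique winner after a permitted action. Then $w\in Q\ne\{c,w\}$, and $w$ scores at least as much as $c$ in the runoff. Some voter of group 2 remains, and only group 1 prefers $w$ to $c$. So group 1 approves of $w$ but not of $c$. This means $1+|Q\cap Z|=\lfloor|Q|/2\rfloor$, that is,
$$|Q\cap X|-|Q\cap Z|\in\{0,1\}.$$
No ballot is rewritten in the first round, so $|Q\cap Z|\in\{0,20\kappa\}$. Voters outside the pool approve of all or none of $X$. Hence $|Q\cap X|=q(U,\theta)$ for the participating pool voters $U$ and some $\theta$. Both cardinalities are multiples of 20 and they are not both zero, so $q(U,\theta)=20\kappa$. Lemma 3.6 gives a solution.

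With only the regular voters, $U$ is empty and $q(U,\theta)\in\{0,|X|\}$, so $c$ is the unique winner. In a yes-instance, adding voters thus changes the unique winner from $c$ to $w$, and deleting them changes it back. This proves susceptibility in all four cases. ∎

For partition of voters, we let $w$ defeat $c$ head to head, but make it hard for $w$ to reach the final election without companions.

**Theorem 3.8.** *In single-peaked electorates, MR-AV is resistant to constructive and destructive control by partition of voters, in both models TE and TP.*

**Proof.** The axis is $X\ c\ w\ Z\ D$, where $Z$ consists of $z_1,\dots,z_{20\kappa+1}$ in this order. Let $Z_0=\{z_1,\dots,z_6\}$. The voters are:

1. the $\pi$ pool voters;
2. $2\pi$ voters $\;X\ c\ w\ Z\mid D$;
3. $2\pi+2n$ voters $\;\overleftarrow{Z}\ w\mid D\ c\ X$;
4. $3\pi+2$ voters $\;w\ c\ Z\mid *$;
5. for each $d\in D$, one voter $\;d\mid (D-\{d\})\ Z\ w\ c\ X$;
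6. $N$ voters $\;c\mid w\ Z\ *$.

Let $\lambda$ be the total size of groups 1–4, and take $|D|=2\lambda$. We call groups 1 and 2 the *left* voters and groups 3 and 5 the *right* voters. Take $N$ to be one more than the number of right voters, so that $N>2\lambda$. We again designate $w$ for constructive and $c$ for destructive control.

*Claim 1. If $V'\subseteq V$ contains at least half of group 6, then $c$ uniquely wins $(C,V')$.*

More than $\lambda$ voters approve of $c$ alone, and every other candidate has score at most $\lambda$. So $c$ has the strictly highest score and nobody else qualifies.

*Claim 2. In a round on a set $C'\ni c$ with all voters, $c$ outscores every other candidate $x$, except possibly when $x=w$ and $|C'|\le3$.*

The $N$ voters of group 6 approve of $c$ alone, so it suffices that fewer than $N$ voters approve of $x$ without $c$. For $x\in X$, only left voters can do so. For $x\in Z\cup D$, only right voters can. For $x=w$, only right voters and group 4 can, and group 4 approves of both $w$ and $c$ when $|C'|\ge4$.

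*Claim 3. Suppose there is no solution. If $w$ is a winner of $(C,V')$ for some $V'\subseteq V$, then so is every member of $Z_0$.*

No cast approval set separates the members of $\{w\}\cup Z$. This settles the case $Q=\emptyset$, and otherwise shows that $\{w\}\cup Z\subseteq Q$. No voter approves of both $w$ and a member of $D$ in the first round, so $Q\cap D=\emptyset$.

Voters outside the pool approve of all or none of $X$. By Lemma 3.6, $q=|Q\cap X|$ is therefore a multiple of 20 other than $20\kappa$. In the runoff, rewritten ballots approve of
$$h=\left\lfloor\frac{q+[c\in Q]+20\kappa+2}{2}\right\rfloor=\frac{q+20\kappa}{2}+1\ \ge\ 11$$
candidates. In the rankings restricted to $Q$, the members of $\{w\}\cup Z_0$ occupy positions

- between $q+1$ and $q+8$ for left voters,
- between $20\kappa-4$ and $20\kappa+2$ for right voters, and
- between $1$ and $8$ for groups 4 and 6.

If $q\le20\kappa-20$, then $q+11\le h\le20\kappa-9$. If $q\ge20\kappa+20$, then $20\kappa+11\le h\le q-9$. In both cases every voter approves of all or none of $\{w\}\cup Z_0$, which proves the claim.

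*Claim 4. If $c\in F\subseteq C$, and $w\notin F$ or $Z_0\subseteq F$, then $c$ uniquely wins $(F,V)$.*

Assume $|F|\ge2$. By Claim 2, $c$ has the strictly highest score in the first round, so $c$ qualifies if anyone does. By Claim 2 again, it suffices to show that $w\in Q$ implies $|Q|\ge4$.

Let $w\in Q$. Then $Z_0\subseteq F$, so $h=\lfloor|F|/2\rfloor\ge4$. Consider the first round. Group 6 does not approve of $w$, and groups 1–4 are not a majority. So some voter of group 5 approves of $w$, which places $w$ among the $h$ rightmost members of $F$. Then $w$ is not among the $h$ leftmost members, and no rewritten left ballot approves of $w$.

It follows that everyone who approves of $w$ also approves of $z_1$ and $z_2$. This is clear for admissible ballots. Right voters rank $z_1$ and $z_2$ above $w$. Rewritten ballots of group 4 approve of $w,c,z_1,z_2$, since $h\ge4$. Thus $\{c,w,z_1,z_2\}\subseteq Q$, which proves the claim.

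Now suppose there is no solution. By Claim 1, $c$ reaches the final election under every partition. By Claim 3, $w$ cannot reach it in model TE, and reaches it in model TP only together with $Z_0$. By Claim 4, $c$ is the unique winner.

Conversely, suppose there is a solution, and take $U$ with $q(U,n)=20\kappa$. Let $V_1$ consist of $U$, all of group 2, and $\beta=2\pi+2n-|U|$ voters of group 3. Then $|V_1|/2=2\pi+n$ and $\beta\ge\pi+2n$. The qualifiers in $(C,V_1)$ are $w$, all of $Z$, and the $20\kappa$ members of $X$ with $f_U>n$.

In the runoff, rewritten ballots approve of $20\kappa+1$ candidates. Group 2 is full and approves of exactly $(Q\cap X)\cup\{w\}$. Group 3 approves of $\{w\}\cup Z$, and no pool voter approves of a member of $Z$. So $w$ scores at least $2\pi+\beta$, members of $Z$ score $\beta$, and members of $X$ score at most $3\pi$. Hence $w$ uniquely wins $(C,V_1)$.

By Claim 1, $c$ uniquely wins $(C,V-V_1)$. In the final election on $\{c,w\}$, candidate $w$ receives $(N-1)+(3\pi+2)$ approvals and $c$ receives $N+3\pi$, so $w$ wins. Since $c$ uniquely wins $(C,V)$ by Claim 1, this also proves susceptibility. ∎

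## 4 Results for SP-AV and Its Other Variants

**Theorem 4.1.** *The following hold in single-peaked electorates.*

1. *With the minimal rule, with or without a runoff, all 14 candidate control problems are in P.*
2. *With any rewrite rule and no runoff, the following 11 problems are in P:*
   - *constructive and destructive control by adding voters, by deleting voters, and by partition of voters in model TE;*
   - *destructive control by adding candidates (both variants), by deleting candidates, and by both partitions of candidates in model TE.*
3. *For SP-AV, control by partition of voters in model TP is in P in the destructive case. SP-AV is resistant to the constructive case.*

For SP-AV, this places 14 candidate control problems and 7 voter control problems in P. The next two subsections prove the theorem.

### 4.1 Candidate Control

The first lemma extends the locality of plurality scores used in [FHHR11].

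**Lemma 4.2.** *In a single-peaked electorate with the minimal rule, the score of $x$ in a round on $C'$ depends on $C'$ only through the neighbors of $x$ in $C'$ and the two extreme members of $C'$.*

**Proof.** If $x\in A_v$, then $v$ approves of $x$ exactly if $x$ is not her last choice in $C'$. If $x\notin A_v$, she approves of $x$ exactly if it is her first choice in $C'$. Her last choice is the worse of the two extremes. Her first choice is $x$ exactly if she prefers $x$ to its neighbors. ∎

**Proof of Theorem 4.1, part 1.** A control action leads to at most three elections. Its outcome is described by at most nine sets: the participants, qualifiers, and winners of each election. We guess and verify these sets in nondeterministic logarithmic space, which suffices because $\mathrm{NL}\subseteq\mathrm P$.

First guess the extremes of each set (or that it is empty) and the highest score in each round. Then scan the axis. For each set, store its most recent member and a guess of its next member, and check the guesses as the scan proceeds.

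At each candidate, Lemma 4.2 lets us compute its score in every round in which it takes part. We check that it qualifies, wins, and advances exactly as guessed. A winner is unique exactly if the extremes of the winner set coincide. We also check that the action is permitted, using a counter for added or deleted candidates, and that each guessed highest score is attained and never exceeded. We accept if the final winner set meets the chair's goal. ∎

**Proof of Theorem 4.1, part 2, for candidate control.** Let $c$ be the designated candidate. As in [HHM20], destructive control by either partition of candidates in model TE succeeds exactly if $c$ fails to win uniquely on some $C'\ni c$. Indeed, such a set can serve as $C_1$, and if there is none then $c$ wins every stage it enters.

All five problems thus ask whether there are a set $C'$ and a candidate $x\in C'-\{c\}$ scoring at least as much as $c$ on $C'$. Here $C'$ must contain a prescribed set, which includes $c$, and its size must lie in a prescribed range.

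Enumerate $x$, the size $\mu=|C'|$, and the extremes of $C'$. For $y\in\{c,x\}$ and $r\in\{r_0(\mu),r_1(\mu)\}$, also enumerate the position of $y$ in $C'$ and the members of $C'$ lying $r$ places to its left and right, where these exist. There are polynomially many choices.

The candidates whom a voter likes at least as much as $y$ form an interval with $y$ at one end. So $y$ is among her top $r$ exactly if she prefers $y$ to the members $r$ places away. Her ballot is full exactly if $A_v$ contains both extremes. Our choices therefore determine her contribution to the score difference between $x$ and $c$, once we know whether her ballot is empty.

Her ballot is empty exactly if $A_v=\emptyset$, or $A_v$ lies beyond an extreme, or $A_v$ lies strictly between two consecutive members of $C'$. The score difference is thus a constant plus a sum of weights, one for each pair of consecutive members of $C'$. We maximize it by dynamic programming over the last chosen candidate and its position, respecting the enumerated choices and skipping no prescribed candidate. ∎

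### 4.2 Voter Control

We use total unimodularity, which Peters [Pet18] applied to single-peaked committee elections.

**Lemma 4.3.** *Given a list of intervals of the axis, and integer lower and upper bounds on how often each candidate is to be covered, one can in polynomial time find a smallest sublist meeting the bounds or determine that none exists.*

**Proof.** Use one variable in $[0,1]$ per interval and minimize their sum. The ones in each column of the incidence matrix are consecutive. Such a matrix is totally unimodular, so a feasible program has an integral optimum that can be found in polynomial time [Sch86]. ∎

**Proof of Theorem 4.1, part 2, for voter control.** After rewriting on $C$, all approval sets are still intervals. For adding or deleting voters, enumerate the highest score together with either the unique winner or two tied winners. Each choice amounts to coverage bounds for the added or deleted voters, and Lemma 4.3 applies.

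For partition in model TE, enumerate this information for both parts. A score in $V_2$ is the total score minus the score in $V_1$, so we obtain coverage bounds for $V_1$. The enumerated information determines the final election, which we evaluate directly. ∎

**Proof of Theorem 4.1, part 3.** *The destructive case.* Enumerate the highest score and one winner of each part. The conditions "$y$ wins part $i$" and "$y$ wins neither part" then become bounds on the score of $y$ in $V_1$.

Let $F$ be the candidate set of the final election. The chair succeeds exactly if $c\notin F$ or some $x\in F-\{c\}$ scores at least as much as $c$ there. The first possibility is tested by Lemma 4.3. For the second, enumerate $x$, the neighbors of $c$ and $x$ in $F$, and the extremes of $F$. By Lemma 4.2 these determine both scores. For each of these at most eight candidates, including $c$, enumerate a part that it wins. Require every candidate strictly between declared neighbors, or beyond the declared extremes, to win neither part. Lemma 4.3 tests whether such a partition exists.

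*The constructive case.* We reduce from the following NP-complete problem [GJ79].

**Name:** Set Splitting.

**Instance:** A set $B=\{b_1,\dots,b_m\}$ and subsets $S_1,\dots,S_n$ of $B$.

**Question:** Can $B$ be colored red and blue so that every $S_i$ contains both colors?

The axis is
$$L_1\cdots L_n\quad M_1\cdots M_m\quad R_1\cdots R_n\quad w,$$
where $w$ is the designated candidate. Each *segment* $L_i$, $M_j$, or $R_i$ has its own six candidates $p\ y\ x\ x'\ y'\ p'$, in this order. We call $y$ and $y'$ *walls*. Below, $\lambda$ is the size of group 1 and $T=\lambda+3$. Groups 1–3 rank $w$ last.

1. Whenever $b_j\in S_i$, a *left link* approves of the interval from $x$ in $L_i$ through $y$ in $M_j$. A *right link* approves of the interval from $y'$ in $M_j$ through $x'$ in $R_i$.
2. In each segment, $T$ voters approve of $\{p,y,x\}$, $T$ voters of $\{x',y',p'\}$, one voter of $\{p\}$, and one of $\{p'\}$. In each $M_j$, one further voter approves of $\{x\}$ and one of $\{x'\}$.
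3. In each segment, there are $2T$ voters $\;y\mid p\ *\;$ and $T$ voters $\;y\mid x\ x'\ *$. Symmetrically, there are $2T$ voters $\;y'\mid p'\ *\;$ and $T$ voters $\;y'\mid x'\ x\ *$.
4. There are $4T$ voters $\;w\mid *$.

In $(C,V)$, the score of $w$ is $4T$, and each wall scores between $4T$ and $4T+\lambda$. Every other score lies between $T$ and $T+\lambda+1<2T$. In particular, $w$ is not the unique winner, so yes-instances witness susceptibility.

Suppose a splitting coloring exists. For each $i$, put into $V_1$ one left link from $L_i$ to a red element and one right link from a blue element to $R_i$. Put in all single-approval voters of group 2. Add enough of its three-approval voters to give each wall a score of exactly $T-1$.

The highest score in $V_1$ is then $T$. It is attained by every $p$ and $p'$, by $x$ in each $L_i$, and by $x'$ in each $R_i$. In $M_j$ it is attained by $x'$ if $b_j$ is red and by $x$ if $b_j$ is blue. In $V_2$, walls score at most $3T+\lambda+1<4T$, so $w$ is the unique winner there.

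In the final election, each opponent of $w$ gains through rewriting at most $2T$ approvals from group 3 and at most one from group 2. No link is rewritten. Its score is thus at most $3T+\lambda+2<4T$, and $w$ is the unique winner.

Conversely, suppose $w$ uniquely wins the final election, with candidate set $F$. Any wall scores at least as much as $w$ in some part, so $F\ne\{w\}$. On $F$ no ballot is full, and $w$ scores exactly $4T$. Hence $F$ contains no wall.

Moreover, $F$ contains $x$ or $x'$ from each segment. Otherwise the segment's $6T$ voters of group 3 would be rewritten in favor of at most two opponents of $w$, and one of them would score at least $3T+T$.

Fix any wall. It scores at least $2T$ in one part, say $V_2$, so no $x$ or $x'$ wins $V_2$. Thus in every segment $x$ or $x'$ wins $V_1$, while the walls do not. Writing $f$ for the scores in $V_1$, every segment satisfies
$$f(x)>f(y)\quad\text{or}\quad f(x')>f(y').$$

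In $L_i$ the second inequality is impossible, and the first requires a left link from $L_i$ in $V_1$. Symmetrically, $V_1$ contains a right link to $R_i$. In $M_j$, only one voter approves of $x$ without $y$, and only one approves of $x'$ without $y'$. So $V_1$ cannot contain both a left link ending in $M_j$ and a right link starting there.

Color $b_j$ red if a left link in $V_1$ ends in $M_j$, and blue otherwise. Then every $S_i$ contains both colors. ∎

This last resistance is not inherited from approval or plurality: for both, the single-peaked problem is in P. For approval, enumerate the highest score and a winner of each part. Then use Lemma 4.3 to require that $w$ wins a part and that no other candidate with at least $w$'s total score does. For plurality, the scores of different candidates in $V_1$ can be chosen independently, so they can be guessed during the scan of Section 4.1.

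## 5 Conclusions and Open Questions

The 19 resistances of SP-AV can be raised to all 22 without changing the ballots, by placing rewritten approval lines in the middle and holding one runoff. All 22 hold in single-peaked electorates, where SP-AV keeps exactly one unless P = NP. The reason for the difference in candidate control is Lemma 4.2: with the minimal rule, a score depends on only four other candidates, whereas the midpoint rule lets distant candidates affect it.

Three questions remain. First, how many single-peaked resistances can a rewrite rule achieve without a runoff? Unless P = NP, the maximum lies between 1 and 11. Second, does MR-AV stay fully resistant when voters rank candidates by Euclidean distance on a line? Construction 3.2 uses the greater freedom of general single-peaked rankings. Third, our hardness results concern the worst case, and we do not know how hard MR-AV is to control in random single-peaked electorates.
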